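# The Price of Showing the Work: When Every Correct Chain of Thought Hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfectly pretrained language model answers a Chain-of-Thought (CoT) prompt by Bayesian model averaging. Averaged over the prior, such a prompt is at least as good as one that shows only inputs and answers. On a fixed task it can be worse. The author of a prompt, however, may choose among all derivations that produce the same answers. We ask whether some choice is always harmless.

We settle this question for reasoning models in which each of $H$ steps applies a rule selected from the history, with Dirichlet priors on the rules. We determine the leading constants of both prompting errors, and then the worst possible ratio between the error of the *best* derivation and the error of answer-only prompting. When each input has a unique answer, this ratio is exactly $H$. It is exactly $H/2$ if rules are not shared between positions, and exactly $1$ if the reasoning is Markov. These constants arise as integrality gaps of a cut problem. When the answer distribution has full support, the ratio is $1$. For general answer distributions it is unbounded, even for two-step Markov reasoning. All the lower bounds use the uniform prior, a correctly specified model and exact inference.

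## 1 Introduction

CoT prompting adds intermediate steps to the demonstrations used for in-context learning (ICL) (Wei et al., 2022). Hu, Zhang, Chen and Yang (2024) analyze it in a latent variable model, where a perfectly pretrained model performs Bayesian model averaging (BMA). They prove that CoT is no worse than answer-only ICL on average over the prior. They also point out that the comparison can fail on a single task, and they illustrate this with reasoning steps that are true but irrelevant.

The same paper groups tasks into *equivalence classes*: two tasks are equivalent if they produce the same answers, however they derive them. This suggests an intermediate comparison. The author of a prompt is given a class, since the answers are dictated by the problem, but is free to demonstrate any derivation in it. We call the members of the class its *teachers*. If the failures of CoT come from poorly chosen steps, a better teacher should remove them. We ask three questions.

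**(a)** How does the error of CoT depend on the teacher?

**(b)** Does every class contain a teacher for which CoT is as good as ICL?

**(c)** If not, how much worse can the best teacher be?

To answer Question (a), we show that both errors have the form $(\text{constant}+o(1))/n$ with $n$ demonstrations. For problems with unique answers, the two constants are combinatorial. CoT pays for every single deviation from the demonstrated reasoning that can spoil the answer. ICL pays for the cheapest *fractional* way of blocking all wrong derivations.

The answer to Question (b) is no. We give a model with two unknown rules in which ICL reaches error $\varepsilon$ with $2/\varepsilon$ demonstrations, while CoT needs $\Omega(H/\varepsilon)$ demonstrations for every teacher.

Our main result, Theorem 6.1, answers Question (c) with sharp constants. For unique answers, a good teacher is obtained by rounding the fractional solution, and the loss from rounding cannot be avoided. The worst-case loss is $H$, $H/2$ or $1$, according to how rules are selected. The upper bounds hold simultaneously for all ways of omitting steps from the demonstrations. We also determine the worst-case loss for random answers.

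**Notation.** We write $[H]=\{1,\dots,H\}$, $\Delta(A)$ for the probability simplex on $A$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Unspecified constants $C$ may depend on the model, the prior and the task, but never on $n$ or on a scale parameter $t$.

## 2 Related Works

**Theory of CoT.** The Bayesian view of ICL is developed by Xie et al. (2022) and extended to CoT by Hu et al. (2024). Joshi et al. (2025), Altabaa et al. (2025), Hanneke et al. (2026) and Li (2026) bound the sample complexity of learning from reasoning traces. Their learner is free to ignore the traces, so traces cannot hurt an optimal learner. Our predictor is fixed by pretraining. Wang et al. (2026) study when CoT helps in Markov models. Joshi et al. (2026) study equivalent teachers and show that mixing their traces can make learning computationally hard. We know of no earlier comparison between answer-only prompting and the best teacher in a class.

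**Singular learning theory.** Watanabe (2009) shows that the Bayes error is asymptotically $\lambda/n$, where $\lambda$ is the learning coefficient. Lemma B.1 adapts his argument to our setting, and its conclusion for ICL should be credited to him. Computing $\lambda$ for monomials by linear programming is the Newton polyhedron method (Lin, 2017).

The closest works are of two kinds. Clift et al. (2021) and Murfet and Troiani (2025) relate the learning coefficient of a noisy program to its size and its response to execution errors, using input–output data only. Hayashi and Sawada (2023) show that observing intermediate concepts can increase the learning coefficient of a linear network. Their error includes the cost of predicting the concepts. We score both predictors on the final answer alone.

**Techniques.** We use the rounding of Lovász (1975) for covers of partite hypergraphs, and the hypergraph in Appendix C.3 follows the tight examples of Aharoni et al. (1996). The Markov case adapts the threshold proof of the max-flow min-cut theorem. Lemma A.1 is a version of the chain-rule argument of Barron (1987). Repeated squaring, used in Appendix C.4, is a classical source of large Łojasiewicz exponents (Kollár, 1999). That demonstrations should cover recovery from mistakes is a familiar principle of imitation learning (Ross et al., 2011).

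## 3 Background

**Prompting as BMA.** A task $\theta\in\Theta$ specifies the law of a chain $(z_0,\dots,z_H)$, with input $z_0$ and answer $z_H$. Steps lie in a finite set $\mathcal L$. Under every task, the input has the same law $\mu$, with full support on a finite set. Let $p(\theta)$ be the law of $(z_0,z_H)$, which we call the *answer law*.

Fix $\mathcal J\subseteq[H-1]$. A prompt shows the input, the answer and the steps indexed by $\mathcal J$ for $n$ independent chains drawn from a task $\theta^*$. A model perfectly pretrained on this format with prior $\pi$ predicts according to
$$\hat p_n=\int p(\theta)\,\pi(d\theta\mid\text{prompt})$$
(Hu et al., 2024, Sections 4.3 and 5.3). We take this as the definition of the predictor. Its error, averaged over the prompt and the query, is
$$R_n^{\mathcal J}(\theta^*)=\mathbb E\,\mathrm{KL}\big(p(\theta^*),\hat p_n\big).$$
We write $R_n^{\rm CoT}$ when $\mathcal J=[H-1]$ and $R_n^{\rm ICL}$ when $\mathcal J=\emptyset$.

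**Equivalence classes.** The teachers of an answer law $q$ form the class $\Theta_q=\{\theta:p(\theta)=q\}$. We assume that $\Theta_q$ is neither empty nor all of $\Theta$. The ICL error is the same for all teachers, and we denote it by $R_n^{\rm ICL}(q)$.

The following observation explains why one might expect a harmless teacher to exist.

**Proposition 3.1.** *Let $\pi$ be any prior with $\pi(\Theta_q)>0$. For every $\mathcal J$,*
$$\mathbb E_{\theta\sim\pi(\cdot\mid\Theta_q)}\sum_{n\ge0}R_n^{\mathcal J}(\theta)\le\log\frac1{\pi(\Theta_q)}=\sum_{n\ge0}R_n^{\rm ICL}(q).$$

Thus, in a finite task family, some teacher is harmless once errors are summed over all prompt lengths. The proof is in Appendix A.1. We now turn to continuous task families.

## 4 A Rule-Based Model of Multi-Step Reasoning

### 4.1 The Model

**Definition 4.1 (Reasoning Model).** A reasoning model has finitely many *rules* $u$, each with a nonempty set of *options* $A_u\subseteq\mathcal L$. A known selection map assigns a rule to every history $(z_0,\dots,z_{h-1})$, $h\in[H]$. A task is an element $\theta\in\Theta=\prod_u\Delta(A_u)$. Step $z_h$ is drawn from $\theta_u$, where $u$ is the selected rule.

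This is a version of the Selection-Inference model of Hu et al. (2024, Section 5.2), with a known selection module and an unknown inference table. A pair $e=(u,a)$ with $a\in A_u$ is an *entry*. A *path* $\gamma$ is a chain permitted by the option sets. If $\gamma$ uses entry $e$ exactly $k_e(\gamma)$ times, its probability is $\mu(z_0)\prod_e\theta_e^{k_e(\gamma)}$. We discard rules that lie on no path. A step is *idle* if its rule has the single option $0$.

**Assumption 4.2.** Under $\pi$, the vectors $\theta_u$ are independent and Dirichlet, with positive rational parameters $\alpha_e$.

This assumption is in force from now on. The uniform prior has $\alpha_e=1$.

**Definition 4.3.** A model is *layered* if each rule is selected at only one position $h$. It is *Markov* if it is layered and the entry used at step $h$ determines the rule selected at step $h+1$.

Time-inhomogeneous Markov chains of any order are Markov in this sense. A general layered model may look back at the input, or at earlier steps, when it selects a rule.

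Given $q$, a path is *wrong* if $q(z_0,z_H)=0$. We say that $q$ has *full support* if no path is wrong. It has *unique answers* if $z_H=f(z_0)$ almost surely under $q$, for some function $f$.

### 4.2 A Class in Which Every Teacher Hurts

Let $H\ge2$. Take a *gate* rule with options $\{0,\dots,M\}$ and a *repair* rule with options $\{0,\dots,L\}$. There are two inputs, and the correct answer to both is $0$.

- Input $x_0$ has probability $1-\delta$. After $H-2$ idle steps it selects the gate. The last step is idle if the gate returned $0$, and selects the repair rule otherwise.
- Input $x_1$ has probability $\delta$. It selects the gate repeatedly until the gate returns $0$. Any remaining steps are idle.

**Proposition 4.4.** *Under the uniform prior, for every $n\ge0$ and every teacher $\theta$,*
$$R_n^{\rm ICL}(q)\le\frac{L+M/H}{n+1},\qquad R_n^{\rm CoT}(\theta)\ge(1-\delta)\,\frac{L}{L+1}\cdot\frac{M}{n+M+1}.$$

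For $L=1$, $M=H$ and $\delta=1/2$, the two bounds are $2/(n+1)$ and $H/(4(n+H+1))$. The proof is in Appendix A.2.

The reason for the gap is as follows. Input $x_1$ forbids a teacher from ever making a mistake at the gate. A CoT prompt therefore never exhibits a repair, and the posterior of the repair rule equals its prior. An ICL prompt is best explained by a reasoner who makes mistakes and corrects them. Its posterior moves toward reliable repair, although the teacher never repairs anything.

The effect is stable. For fixed $n$, both errors are continuous in the task and in finitely many moments of the prior. On any finite range of $n$, the gap therefore persists, up to an arbitrarily small loss, on a neighborhood of the class. It also persists in finite task families that contain a teacher and approximate the uniform prior closely enough.

## 5 Statistical Errors of ICL and CoT

### 5.1 Statistical Error of Answer-Only Prompts

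A *fractional cut* is a vector $v\ge0$, indexed by entries, such that every rule has an entry with $v_e=0$ and
$$\sum_e k_e(\gamma)\,v_e\ge1\qquad\text{for every wrong path }\gamma.$$
Let $V(t)$ be the prior probability that $\sum_j\big(\sqrt{p_j(\theta)}-\sqrt{q_j}\big)^2\le t$.

**Theorem 5.1.** *For every task $\theta$ and every $\mathcal J$, the limit $c_{\mathcal J}(\theta)=\lim_n nR_n^{\mathcal J}(\theta)$ exists and is finite. For ICL it equals*
$$\lambda(q)=\lim_{t\downarrow0}\frac{\log V(t)}{\log t}>0.$$
*If $q$ has unique answers, then*
$$\lambda(q)=\min\Big\{\sum_e\alpha_ev_e: v\text{ is a fractional cut}\Big\}.\tag{1}$$

A fractional cut describes tasks with $\theta_e\approx n^{-v_e}$, under which a wrong answer has probability $O(1/n)$. The ICL error is governed by the family of this kind with the largest prior mass. The proof is in Appendix B.1.

### 5.2 Statistical Error of CoT Prompts

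Fix a teacher $\theta^*$ of $q$. Let $m_u$ be the expected number of times that one of its chains selects $u$, and call $u$ *visited* if $m_u>0$. A *slip* is an entry $e=(u,a)$ with $u$ visited and $\theta^*_e=0$.

The *fragility* $\iota_e\in[0,1]$ of a slip is defined by an experiment. Draw a history that selects $u$, with probability proportional to its probability under $\theta^*$, and force the next step to be $a$. Finish the chain using $\theta^*$ at the visited rules and one task drawn from $\pi$ at the other rules. Then $\iota_e$ is the probability that the resulting path is wrong.

Let $\mathsf T$ be the space of vectors $w$ that are supported on the positive entries of visited rules and satisfy $\sum_aw_{u,a}=0$ for each $u$. The Fisher informations of the chain and of the answer are the following quadratic forms on $\mathsf T$:
$$I(w)=\sum_{e=(u,a):\,\theta^*_e>0}\frac{m_uw_e^2}{\theta^*_e},\qquad I_Y(w)=\sum_{j:\,q_j>0}\frac{(\partial_wp_j(\theta^*))^2}{q_j}.$$

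**Theorem 5.2.** *The constant $c(\theta^*)=\lim_n nR_n^{\rm CoT}(\theta^*)$ equals*
$$c(\theta^*)=\tfrac12\operatorname{tr}(I^{-1}I_Y)+\sum_{\text{slips }e}\alpha_e\iota_e.\tag{2}$$
*Moreover, $0\le\operatorname{tr}(I^{-1}I_Y)\le\operatorname{rank}I_Y$.*

The first term is ordinary estimation error. It vanishes for unique answers, because a small move along $\mathsf T$ creates no wrong path. The second term is the cost of mistakes that the prompt never shows and cannot rule out. The proof is in Appendix B.2.

## 6 The Best CoT Prompt versus ICL

### 6.1 Sharp Bounds

Define the *price* of a class by
$$\rho(q)=\inf_{\theta\in\Theta_q}\ \lim_{n\to\infty}\frac{R_n^{\rm CoT}(\theta)}{R_n^{\rm ICL}(q)}=\frac{\inf_{\theta\in\Theta_q}c(\theta)}{\lambda(q)}.$$

**Theorem 6.1 (The Price of Showing the Work).** *Fix $H\ge2$. The supremum of $\rho(q)$ over all $H$-step models, priors and answer laws of each kind is as follows.*

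| Answer law | Markov models | Layered models | All models |
|---|:---:|:---:|:---:|
| Full support | $1$ | $1$ | $1$ |
| Unique answers | $1$ | $H/2$ | $H$ |
| Arbitrary | $\infty$ | $\infty$ | $\infty$ |

*Each finite upper bound is met by some teacher in every class of that kind. Each supremum is unchanged if the prior is required to be uniform.*

For unique answers, unavoidable harm thus requires looking back at the history or reusing rules across positions, and it grows at most linearly in $H$. The last row shows that the first two cannot be interpolated. When answers are random but some are impossible, no bound in terms of $H$ exists.

These are worst cases, and the price can also be zero. Deleting input $x_0$ from Section 4.2 gives $c=0$ and $\lambda=M/H$. The theorem is proved in Appendix C.

### 6.2 Good Teachers and Truncated CoT

The second row comes with a construction. A *cut* is a set $B$ of entries that meets every wrong path and omits at least one entry of every rule. Let $\alpha(B)=\sum_{e\in B}\alpha_e$. Let $\pi_B$ be the product Dirichlet law obtained by deleting the entries in $B$. For unique answers, $\pi_B$ is supported on teachers.

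**Theorem 6.2.** *Suppose that $q$ has unique answers and $H\ge2$.*

1. *For every cut $B$ and $\pi_B$-almost every teacher $\theta$, we have $c_{\mathcal J}(\theta)\le\alpha(B)$ for all $\mathcal J\subseteq[H-1]$.*
2. *There is a cut with $\alpha(B)\le H\lambda(q)$. The factor $H$ improves to $H/2$ in layered models and to $1$ in Markov models.*

One teacher therefore meets the bound regardless of which steps are shown. It randomizes over every option outside the cut.

Randomization is necessary, even in Markov models. Take the uniform prior, one input, and a first rule with $2M$ options. Half of them lead to one final rule and half to another. Both final rules have options $\{0,1\}$, and the correct answer is $0$. By (1), $\lambda=2$. By (2), a teacher who uses both halves has $c=2$, whereas every deterministic teacher has $c=1+M/2$.

## 7 Conclusion

Correct reasoning steps can hurt an exact Bayesian predictor however well they are chosen. For unique answers, the worst-case loss of the best choice is the integrality gap of a cut problem, and it disappears for Markov reasoning.

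Our results concern perfect pretraining and a known selection map. Apart from Propositions 3.1 and 4.4, they are asymptotic in $n$. We have not determined the price of truncated prompts for full-support answer laws.

## A Proofs of the Results in Sections 3 and 4

### A.1 Proof of Proposition 3.1

**Lemma A.1.** *Let $\pi$ be any prior and $\pi'$ a probability measure on $\Theta_q$. Let $\mathbb M_n$ and $\mathbb Q_n$ be the laws of $n$ complete demonstrations of a task drawn from $\pi$ and $\pi'$, respectively. If $\mathbb Q_n\le\Gamma\,\mathbb M_n$, then for every $\mathcal J$,*
$$\int\sum_{i<n}R_i^{\mathcal J}(\theta)\,\pi'(d\theta)\le\log\Gamma.$$

*Proof.* The domination survives the deletion of steps, so the divergence between the two laws of the prompt is at most $\log\Gamma$. Expand this divergence by the chain rule over demonstrations. In each term, apply data processing to retain only the input and answer of the new demonstration. Given the first $i$ demonstrations, that pair has law $q$ under $\pi'$ and law $\hat p_i$ under $\pi$. ∎

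The inequality in the proposition follows with $\pi'=\pi(\cdot\mid\Theta_q)$ and $\Gamma=1/\pi(\Theta_q)$.

For ICL no data processing occurs, so $\sum_{i<n}R_i^{\rm ICL}(q)$ equals the divergence between the laws of the prompt. Consider the event that the empirical answer law is within $n^{-1/3}$ of $q$. Its probability tends to $1$ under $\pi'$ and to $\pi(\Theta_q)$ under $\pi$. Data processing onto this event gives the matching lower bound. ∎

### A.2 Proof of Proposition 4.4

Let $s$ and $r$ be the probabilities that the gate and the repair rule return a nonzero option. Their prior densities are $Ms^{M-1}$ and $Lr^{L-1}$. The answer is wrong with probability $sr$ on $x_0$ and $s^H$ on $x_1$. Hence the teachers are the tasks with $s=0$.

**Step 1: CoT.** Each demonstration uses the gate once, with option $0$, and never uses the repair rule. On $x_0$, the predicted probability of a wrong answer is therefore $\frac{M}{n+M+1}\cdot\frac L{L+1}$. The bound follows from $-\log(1-x)\ge x$.

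**Step 2: ICL.** Put
$$Z(a,b)=\int_0^1\!\!\int_0^1(1-sr)^a(1-s^H)^b\,s^{M-1}r^{L-1}\,ds\,dr.$$
The integral of $\partial_r[r^L(1-sr)^{a+1}]$ over $r$ is nonnegative. The integral of $\partial_s[s^M(1-s^H)^{b+1}(1-sr)^a]$ over $s$ is zero, and the last factor is nonincreasing in $s$. These two facts give
$$L\,Z(a+1,b)\ge(a+1)\,[Z(a,b)-Z(a+1,b)],$$
$$M\,Z(a,b+1)\ge H(b+1)\,[Z(a,b)-Z(a,b+1)].$$
Suppose that the prompt contains $a$ copies of $x_0$ and $b$ copies of $x_1$. The losses on the two queries satisfy
$$\log\frac{Z(a,b)}{Z(a+1,b)}\le\frac L{a+1},\qquad\log\frac{Z(a,b)}{Z(a,b+1)}\le\frac M{H(b+1)}.$$
Finally, $\mathbb E[\beta/(1+X)]\le1/(n+1)$ for $X\sim\mathrm{Bin}(n,\beta)$. ∎

## B Proofs of the Results in Section 5

### B.1 Proof of Theorem 5.1

We use one external result. By Comte et al. (2000), the volume of a semialgebraic family of finite-volume sets, indexed by $t>0$, is a polynomial in globally subanalytic functions of $t$ and their logarithms. Such functions have convergent Puiseux expansions at $0$. Hence the volume either vanishes for all small $t$ or is asymptotic to
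$$Ct^a\log^m(1/t),\qquad C>0,\quad a\in\mathbb Q,\quad m\in\mathbb Z_{\ge0}.\tag{3}$$
The same holds for prior masses of semialgebraic families, since they are volumes under the graph of a semialgebraic density.

**Lemma B.1.** *Let $P:\Theta\to\Delta(\mathcal O)$ be a polynomial map, with $\mathcal O$ finite, and let $Q=P(\theta^*)$. Let $\hat P_n$ be the posterior mean of $P$ given $n$ independent draws from $Q$. Put $D=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$, and let $\lambda$ be the exponent of $t$ in (3) for $V(t)=\pi(D\le t)$. For every map $\kappa$ on $\mathcal O$, the sequence $n\,\mathbb E\,\mathrm{KL}(\kappa Q,\kappa\hat P_n)$ has a finite limit, where $\kappa Q$ denotes the image law. If $\kappa$ is the identity, the limit is $\lambda$.*

*Proof.* **Step 1: Rescale the prior.** The prior has full support, so $V(t)>0$. By (3) and monotonicity, $V(2t)\le CV(t)$ for all $t>0$. Hence
$$V(xt)\le Cx^CV(t)\qquad(x\ge1,\ t>0).\tag{4}$$
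Let $S$ be the support of $Q$ and $\ell=\sum_{j\notin S}P_j$. Define
$$G_j=\frac{P_j-(1-\ell)Q_j}{\sqrt{tQ_j}}\quad(j\in S),\qquad U_j=\frac{P_j}t\quad(j\notin S),\qquad |U|=\sum_jU_j.$$
Then $G$ lies in the subspace $E\subset\mathbb R^S$ orthogonal to $(\sqrt{Q_j})_j$. Also $|G|^2+|U|$ is within constant factors of $D/t$.

Let $\nu_t$ be the prior law of $(G,U)$, divided by $V(t)$. The $\nu_t$-mass of a bounded box is bounded, by (4). It is eventually zero or a quotient of two functions of the form (3), so it converges as $t\downarrow0$. Approximating continuous functions by step functions, we see that $\nu_t$ converges vaguely to a measure $\nu$.

This measure has polynomial growth. It is nonzero, because a fixed compact set has $\nu_t$-mass at least $1$. Since $V(t/x)/V(t)\to x^{-\lambda}$, it satisfies
$$\int\phi(\sqrt x\,G,xU)\,d\nu=x^{-\lambda}\int\phi\,d\nu\qquad(x>0,\ \phi\ge0).\tag{5}$$

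**Step 2: Control the posterior.** Take $t=1/n$. Write the observed counts as $N_j=nQ_j+\sqrt{nQ_j}\,\xi_j$, with $\xi\in E$. The log-likelihood ratio is
$$\Lambda_n=\sum_{j\in S}N_j\log\frac{P_j}{Q_j}=\sum_{j\in S}N_j\log\Big(1-\frac{|U|}n+\frac{G_j}{\sqrt{nQ_j}}\Big).$$
It converges to $\Lambda=\xi\cdot G-|G|^2/2-|U|$, uniformly for bounded $(\xi,G,U)$. From $\log x\le2(\sqrt x-1)$ and Cauchy–Schwarz,
$$\Lambda_n\le-nD+2|\xi|\sqrt{nD}\le-nD/2+2|\xi|^2.$$
On $\{nD\le1\}$, Taylor expansion gives $\Lambda_n\ge-C(1+|\xi|)$ for large $n$. Summing over the shells $i<nD\le i+1$ and using (4), we obtain
$$\pi(nD>x\mid\text{data})\le e^{C(1+|\xi|^2)-x/4},\qquad\mathbb E[nD\mid\text{data}]\le C(1+|\xi|^2).\tag{6}$$
Let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to $e^\Lambda\nu$. Along any sequence of data for which $\xi$ converges, vague convergence and the tail bound show that the posterior moments of $(G,U)$ converge to those under $\langle\cdot\rangle$. In particular, $\langle|G|^2+|U|\rangle\le C(1+|\xi|^2)$.

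**Step 3: Take expectations.** For distributions $b\to a$ on a finite set,
$$\mathrm{KL}(a,b)=\sum_{i:\,a_i=0}b_i+(1+o(1))\sum_{i:\,a_i>0}\frac{(b_i-a_i)^2}{2a_i}.\tag{7}$$
Since $P$ is affine in $(G,U)$, Step 2 shows that $n\,\mathrm{KL}(\kappa Q,\kappa\hat P_n)$ converges whenever $\xi$ does, to a function of the limit of $\xi$. For the identity map, this function is $\frac12|\langle G\rangle|^2+\langle|U|\rangle$. The central limit theorem and the extended continuous mapping theorem give convergence in distribution, with $\xi$ standard Gaussian on $E$.

We check uniform integrability. By data processing it suffices to treat the identity map. The function $D$ is convex in $P$. Hence (6) and (7) give $n\,\mathrm{KL}(Q,\hat P_n)\le C(1+|\xi|^2)$ on $\{|\xi|\le n^{1/4}\}$, and $\xi$ has bounded fourth moments. The complementary event has probability at most $Ce^{-\sqrt n/C}$. For $j\in S$, integration over a fixed neighborhood of $\theta^*$ gives $\hat P_{n,j}\ge\int P_j\prod_iP_i^{N_i}\,d\pi\ge e^{-C(n+1)}$. Therefore
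$$\mathrm{KL}(Q,\hat P_n)\le C(n+1)\quad\text{almost surely},\tag{8}$$
and the complementary event is negligible.

**Step 4: Identify the limit.** Apply (5) to $\phi=e^\Lambda$ and differentiate at $x=1$:
$$\tfrac12\,\xi\cdot\langle G\rangle-\tfrac12\langle|G|^2\rangle-\langle|U|\rangle=-\lambda.$$
Gaussian integration by parts, justified by the moment bound in Step 2, gives $\mathbb E[\xi\cdot\langle G\rangle]=\mathbb E[\langle|G|^2\rangle-|\langle G\rangle|^2]$. Hence $\mathbb E[\frac12|\langle G\rangle|^2+\langle|U|\rangle]=\lambda$. ∎

Apply the lemma with $P$ the law of one displayed demonstration and $\kappa$ the projection onto its input and answer. This gives the limits in Theorem 5.1. Since $\Theta_q$ is a proper algebraic subset of $\Theta$, we have $V(t)\to0$, and (3) forces $\lambda(q)>0$.

It remains to prove (1). Denote its right side by $\lambda^*$. It is a minimum of finitely many linear programs, and the indicator of the zero entries of a teacher is feasible. For unique answers, $D$ is within constant factors of the probability $\ell$ of a wrong answer.

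Let $\sigma$ consist of one entry from each rule. Let $\Theta^\sigma$ be the set of tasks in which each of these entries has probability at least $1/|\mathcal L|$. These finitely many sets cover $\Theta$. On $\Theta^\sigma$, use the coordinates $(\theta_e)_{e\notin\sigma}$. The prior density is then within constant factors of $\prod_{e\notin\sigma}\theta_e^{\alpha_e-1}$.

For a lower bound on $V$, take an optimal fractional cut $v$ and choose $\sigma$ among its zero entries. For $t<1$, the box $\{\theta_e\le t^{v_e}/|\mathcal L|:e\notin\sigma\}$ lies in $\Theta^\sigma\cap\{\ell\le Ct\}$. Its prior mass is at least $t^{\lambda^*}/C$. Hence $\lambda(q)\le\lambda^*$.

For an upper bound, take a task with positive entries in $\Theta^\sigma\cap\{\ell\le t\}$, with $t$ small. Every wrong path satisfies $\prod_{e\notin\sigma}\theta_e^{k_e(\gamma)}\le Ct<1$. So $v_e=\log\theta_e/\log(Ct)$ for $e\notin\sigma$, extended by zero on $\sigma$, is a fractional cut. It follows that $\prod_{e\notin\sigma}\theta_e^{\alpha_e}\le(Ct)^{\lambda^*}$. For each $\eta\in(0,1)$,
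$$\pi(\Theta^\sigma\cap\{\ell\le t\})\le Ct^{(1-\eta)\lambda^*}\prod_{e\notin\sigma}\int_0^1x^{\eta\alpha_e-1}\,dx.$$
Hence $\lambda(q)\ge(1-\eta)\lambda^*$ for every $\eta$, which proves (1). ∎

### B.2 Proof of Theorem 5.2

Let $N_e$ and $N_u$ count the uses of entries and rules in the prompt. By Hoeffding's inequality and (8), we may restrict attention to the event that $|N_e-nm_u\theta_e^*|\le n^{3/5}$ for all $e=(u,a)$. All estimates below are uniform on this event.

**Step 1: Expand the predictor.** Write $x^{\uparrow k}=x(x+1)\cdots(x+k-1)$. By Dirichlet conjugacy, the predicted probability of a path $\gamma$ is
$$\mu(z_0)\prod_u\frac{\prod_a(\alpha_{u,a}+N_{u,a})^{\uparrow k_{u,a}(\gamma)}}{\big(\sum_a\alpha_{u,a}+N_u\big)^{\uparrow\sum_ak_{u,a}(\gamma)}}.$$
An unvisited rule contributes a moment of its prior. A path with $i$ slips, counted with multiplicity, has predicted probability $O(n^{-i})$. By induction on its length, a history without slips has positive probability under $\theta^*$. In particular, every wrong path contains a slip.

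Split the wrong paths whose only slip is $e=(u,a)$ at that slip. Their total predicted probability is
$$\frac{\alpha_e}{nm_u}\cdot m_u\iota_e+o(1/n).$$
Summing over slips gives
$$n\sum_{j:\,q_j=0}\hat p_{n,j}\longrightarrow\sum_{\text{slips }e}\alpha_e\iota_e.\tag{9}$$
Put $w_e=N_e/N_u-\theta_e^*$ at visited rules and $w_e=0$ elsewhere. Then $w\in\mathsf T$ and $|w|=O(n^{-2/5})$. The product formula gives
$$\hat p_n=p(\theta^*+w)+O(1/n)=q+\partial_wp(\theta^*)+O(n^{-4/5}).$$
By (7), the pairs with $q_j>0$ contribute $(\frac12+o(1))I_Y(w)+o(1/n)$ to the error.

**Step 2: Compute the covariance.** The variables $N_e-\theta_e^*N_u$ are sums of martingale differences over the steps of the prompt, and each step involves only one rule. Their covariance matrix is therefore block diagonal, with blocks $nm_u(\operatorname{diag}\theta_u^*-\theta_u^*\theta_u^{*\top})$.

Since $N_u/(nm_u)\to1$ at visited rules, the second-moment matrix of $\sqrt n\,w$ converges to the matrix with blocks $(\operatorname{diag}\theta_u^*-\theta_u^*\theta_u^{*\top})/m_u$. This is the inverse of $I$ on $\mathsf T$. Together with (9), this proves (2).

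For fixed $w\in\mathsf T$, consider the score $\sum_{e:\,\theta_e^*>0}k_e(\gamma)w_e/\theta_e^*$ of a chain. By the same martingale argument, its second moment is $I(w)$. Its conditional expectation given $(z_0,z_H)$ has second moment $I_Y(w)$. Thus $0\le I_Y\le I$, which gives the bound on the trace. ∎

## C Proofs of the Results in Section 6

### C.1 Proof of Theorem 6.2

**Step 1: From cuts to teachers.** Let $a_u$ and $b_u$ be the sums of the parameters of rule $u$ outside and inside $B$. Consider $n$ chains that avoid $B$. The ratio of their marginal probabilities under $\pi_B$ and $\pi$ is
$$\prod_u\prod_{i=0}^{N_u-1}\Big(1+\frac{b_u}{a_u+i}\Big)\le Cn^{\alpha(B)},$$
because $N_u\le nH$.

Suppose that $\mathcal A=\{c_{\mathcal J}>\alpha(B)\}$ has positive $\pi_B$-measure. Apply Lemma A.1 with $\pi'=\pi_B(\cdot\mid\mathcal A)$ and $\Gamma=Cn^{\alpha(B)}/\pi_B(\mathcal A)$. By Theorem 5.1, $\sum_{i<n}R_i^{\mathcal J}/\log n\to c_{\mathcal J}$ pointwise. Fatou's lemma gives $\int c_{\mathcal J}\,d\pi'\le\alpha(B)$, a contradiction. There are finitely many sets $\mathcal J$, so part 1 follows.

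For part 2, let $v$ be an optimal fractional cut.

**Step 2: General models.** A path has $H$ steps, so $B=\{e:v_e\ge1/H\}$ is a cut. Its weight is at most $H\lambda(q)$.

**Step 3: Layered models.** There are random variables $T_1,\dots,T_H$, each uniform on $[0,2/H]$, whose sum is $1$. To construct them, split $[H]$ into pairs and at most one triple. Let $X$ be uniform on $[0,1]$ and $X'=X+\frac12\bmod1$. Use $(X,1-X)$ on each pair and $(X,X',\frac32-X-X')$ on the triple, and multiply by $2/H$.

Put an entry $e$ at position $h$ into $B$ if $v_e\ge T_h$. Along a wrong path, the values $v_e$ sum to at least $\sum_hT_h$, so the path meets $B$. Almost surely, $B$ contains no entry with $v_e=0$. Hence $B$ is a cut, and $\mathbb E\,\alpha(B)\le\frac H2\lambda(q)$.

**Step 4: Markov models.** Regard $v_e$ as a length. Let $d(u)$ be the least length of a history, from any input, that selects $u$. For $T$ uniform on $(0,1)$, put
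$$B=\{(u,a):d(u)\le T<d(u)+v_{u,a}\}.$$
This set contains no entry of length zero, and $\mathbb E\,\alpha(B)\le\lambda(q)$. We show that it meets every wrong path.

Fix an entry of length zero in each rule. By the Markov property, following these entries from $u$ leads to an answer $y(u)$ that depends only on $u$. Every wrong path has length at least $1$. Hence, if a history from input $x$ selects $u$ and has length less than $1$, then $f(x)=y(u)$.

Take a path from input $x$ that avoids $B$, with rules $u_h$ and entries $e_h$. We claim that $d(u_h)\le T$ and $y(u_h)=f(x)$ for all $h$. This holds for $h=1$. Suppose that it holds for $h$, and take a shortest history selecting $u_h$, from an input $x'$. Then $f(x')=y(u_h)=f(x)$. Since $e_h\notin B$, appending $e_h$ to this history gives length at most $T$.

If $h<H$, the extended history selects $u_{h+1}$ by the Markov property, which proves the claim for $h+1$. If $h=H$, it is a complete path of length less than $1$. Its answer, which is also the answer of the original path, is therefore $f(x')=f(x)$. So no wrong path avoids $B$. ∎

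This proves the upper bounds in the second row of Theorem 6.1.

### C.2 The Upper Bound for Full Support

Let $d$ be the least rank of $I_Y$ over all teachers. There are no wrong paths, so every fragility is zero. By Theorem 5.2, some teacher has $c\le d/2$. We show that $\lambda(q)\ge d/2$.

Fix a teacher $\theta^*$. Choose a $d$-dimensional subspace $W\subseteq\mathsf T$ on which the derivative of $p$ is injective. In a small convex neighborhood of $\theta^*$, we have $|p(\theta)-p(\theta')|\ge|\theta-\theta'|/C$ whenever $\theta-\theta'\in W$. Within this neighborhood, each translate of $W$ therefore meets $\{D\le t\}$ in a set of diameter $O(\sqrt t)$.

The factors of the prior density with $\theta_e^*>0$ are locally bounded. The other factors are constant along $W$ and integrable. By Fubini's theorem, the local mass of $\{D\le t\}$ is $O(t^{d/2})$.

Finitely many such neighborhoods cover the compact set $\Theta_q$, and they contain $\{D\le t\}$ for small $t$. Hence $V(t)=O(t^{d/2})$. ∎

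### C.3 The Finite Lower Bounds

All priors in the remaining proofs are uniform.

**The value $1$.** Let the first $H-1$ steps be idle and the last step be binary. This model is Markov, and its CoT and ICL predictors coincide. It admits both full-support laws and laws with unique answers.

**The value $H$.** Proposition 4.4 gives
$$\rho(q)\ge(1-\delta)\,\frac L{L+1}\cdot\frac M{L+M/H}.$$
Let $M\to\infty$, and then $L\to\infty$ and $\delta\to0$.

**The value $H/2$.** Take gates $g_{h,j}$ for $h\in[H]$ and $j\in[K]$, each with options $\{0,\dots,M\}$. Gate $g_{h,j}$ is used only at position $h$. An *edge* is a set of gates, at most one per position, whose indices $j$ sum to at least $HK/2$. The correct answer is always $0$, and steps not described below are idle. There are two kinds of input.

- Each gate $g$ at a position $h<H$ has a private input, of probability $\beta$. It selects $g$ at step $h$. If $g$ returns a nonzero option, step $H$ selects a private repair rule with options $\{0,\dots,L\}$.
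- Each edge $F$ has an input, and these inputs have total probability $\delta\beta$. At each position $h<H$ the input selects the gate of $F$ at that position, if there is one. If one of these gates returns $0$, the answer is $0$. Otherwise, step $H$ selects the gate of $F$ at position $H$, or a rule with the single option $1$ if there is no such gate.

Here $\beta$ is chosen to normalize $\mu$. The model is layered, using separate idle rules at different positions. The task in which every gate returns $0$ is a teacher.

Give length $2j/(HK)$ to each nonzero option of $g_{h,j}$, length $1$ to each nonzero repair option, and length $0$ to all other entries. This is a fractional cut, so
$$\lambda(q)\le M(K+1)+LHK.$$

Now fix any teacher. Let $\mathcal C$ be the set of visited gates that return $0$ with probability one. Every edge $F$ meets $\mathcal C$. Indeed, all gates before position $H$ are visited. If none of those in $F$ lies in $\mathcal C$, they all return nonzero options with positive probability. The teacher is never wrong, so $F$ must then have a gate at position $H$, and that gate lies in $\mathcal C$.

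Let $j_h$ be the largest $j$ with $g_{h,j}\notin\mathcal C$, or $0$ if there is none. The corresponding gates do not form an edge, so $\sum_hj_h<HK/2$. Hence $|\mathcal C|\ge\sum_h(K-j_h)>HK/2$.

Each gate in $\mathcal C$ has $M$ slips. At position $H$ their fragility is $1$. At earlier positions, the private repair rule is unvisited and $m_g\le(1+\delta)\beta$, so the fragility is at least $L/((L+1)(1+\delta))$. By (2),
$$\rho(q)\ge\frac{HK}2\cdot\frac{ML}{(L+1)(1+\delta)}\cdot\frac1{M(K+1)+LHK}.$$
Let $M\to\infty$, and then $K,L\to\infty$ and $\delta\to0$. ∎

### C.4 An Unbounded Price for Two-Step Markov Reasoning

For every $K\ge2$ we construct a Markov model with $H=2$ and $\rho(q)\ge2^K/(7K)$. Prepending idle rules private to each input extends it to every $H\ge2$. The answer law will force a gate to be closed, but only through an equation that vanishes to order $2^{K-1}$.

**Step 1: Star inputs.** A *pair rule* $\{a,b\}$ is a rule at position $2$ with the two answers $a,b$ as its options. Write $[a:b]$ for the odds of $a$ against $b$ under this rule.

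A *star* with center $a$ and distinct leaves $b_1,\dots,b_d\ne a$ is an input with its own first rule, whose $i$th option selects $\{a,b_i\}$. Its target law gives probability $1/2$ to $a$ and $1/(2d)$ to each leaf. To match this law, the $i$th option must have probability $(1+[a:b_i])/(2d)$. Hence the law can be matched if and only if these odds are finite and
$$\sum_{i=1}^d[a:b_i]=d.$$

**Step 2: Repeated squaring.** Take answers $0,y_1,\dots,y_K,y_1',\dots,y_{K-1}'$. For each $i<K$, introduce the three stars with equations
$$[y_i:0]+[y_i:y_i']=2,\qquad[y_i':0]+[y_i':y_i]=2,$$
$$[0:y_i]+[0:y_i']+[0:y_{i+1}]=3.$$
Add a last star with equation $[0:y_K]=1$. Stars that mention the same pair share its rule.

In any solution, all these odds are finite and positive, because each pair occurs in both orders or has odds $1$. Write $[0:y_i]=1+\zeta_i$. The three equations give, in turn,
$$[y_i:y_i']=\frac{1+2\zeta_i}{1+\zeta_i},\qquad[0:y_i']=\frac{1+2\zeta_i}{1+3\zeta_i},\qquad\zeta_{i+1}=-\frac{3\zeta_i^2}{1+3\zeta_i}.\tag{10}$$
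The last star requires $\zeta_K=0$, and hence $\zeta_1=0$.

**Step 3: The gate.** Add an input whose first rule is a gate with options $\{0,\dots,M\}$, where $M=2^K$. Option $0$ selects $\{0,y_1\}$. The other options select a new pair rule $\{0,\bot\}$. The target law of this input is uniform on $\{0,y_1\}$. Let $\mu$ be uniform on all inputs.

Let $s$ be the probability of a nonzero gate option, and let $r$ be the probability of $\bot$ in the new rule. On this input, $y_1$ has probability $(1-s)/(2+\zeta_1)$ and $\bot$ has probability $sr$. The target is matched exactly when $\zeta_1=-2s$ and $sr=0$.

A teacher exists: take $s=0$ and all other rules uniform. By Step 2, every teacher has $s=0$ and leaves $\{0,\bot\}$ unvisited. It therefore has $M$ slips of fragility $1/2$. By (2), $c\ge2^{K-1}$.

**Step 4: The ICL constant.** Apart from the gate and $\{0,\bot\}$, there are $3K-2$ pair rules and $4(K-1)$ free parameters in the first rules of the stars. This gives $7K-6$ parameters.

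For small $s$, define them by $\zeta_1=-2s$, the recursion (10) and the weights in Step 1. This gives a curve $\vartheta(s)$ that stays away from the boundary. Along it, every star but the last is matched exactly, and the last is matched up to $O(s^{2^{K-1}})$.

Consider the tasks with $s\le t^{1/M}$, with $r\le t$, and with the other $7K-6$ parameters within $\sqrt t$ of $\vartheta(s)$. They satisfy $|p-q|=O(\sqrt t)$. The only wrong answer is $\bot$, and its probability is at most $t$. Hence $D=O(t)$ on this set.

Since $\pi(s\le x)=x^M$, the set has prior mass at least $t^{2+(7K-6)/2}/C$. Therefore $\lambda(q)\le7K/2$, and $\rho(q)\ge2^K/(7K)$. This proves the last row of the table and completes the proof of Theorem 6.1. ∎
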